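# The Value of Context in Token-Level Privacy: Tight Bounds for Simulating $d_\chi$-Stencil

Claude

*Autonomous unpublished manuscript*

## Abstract

Text bound for a remote language model can be sanitized token by token, or with the help of the surrounding tokens. The $d_\chi$-Stencil mechanism of Harel, Gilboa and Pinter takes the second route: it averages $L$ neighboring embeddings, adds Laplace noise with parameter $\epsilon$, and is $2\epsilon$-$d_\chi$-private. We determine what this context is worth, measured by the least privacy budget at which messages that each read only $w<L$ consecutive tokens let the server reproduce the mechanism's output. Distances are Euclidean, the embedding table is worst-case, and the messages may be vectors and use public randomness.

For fixed weights, fixed dimension $\ell$ and fixed total variation error $0<\delta\le 1/3$, the budget for $N$ tokens is
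$$\Theta\Big(\epsilon\, N^{\frac{1-1/\lceil L/w\rceil}{\ell+2}}\Big).$$
We also find the tight dependence on $\delta$. When the dimension varies, the budget is $O(\epsilon)$ if and only if $\log(N/\delta)=O(\ell)$. If $\delta\to0$ and $\log(N/\delta)=o(\ell)$, the optimal context-free budget is $(1+o(1))\epsilon$ times the spectral norm of the weight matrix. This norm is at most $\sqrt2$ for symmetric decaying weights.

## 1 Introduction

A user who queries a hosted language model hands their text to a party they may not trust. A common defense is to randomize the text on the user's device under $d_\chi$-privacy (Chatzikokolakis et al., 2013), which limits how well texts with nearby embeddings can be told apart.

Most such mechanisms process each token in isolation. Harel et al. (2025) argue that this wastes contextual information. Their $d_\chi$-Stencil mixes every embedding with its neighbors before adding noise, and it performs well in their experiments. However, the server can also mix embeddings, after the noise is added and at no privacy cost. Mixing on the user's side improves the formal privacy-utility trade-off only to the extent that the server cannot imitate it.

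In this work, we find the cost of that imitation. Let $\lambda_w\epsilon$ be the least budget at which messages that each read $w$ consecutive tokens allow the output of $d_\chi$-Stencil to be reproduced within total variation $\delta$, for every table and text. Such a simulation matches the accuracy of every downstream model on every dataset to within $\delta$. In the model of §3.2, which uses Euclidean distances and permits vector messages and a public seed, we prove three results for $0<\delta\le1/3$.

- **In high dimension, context can be left to the server** (Theorem 1). If $\delta\to0$ and $\log(N/\delta)=o(\ell)$, then $\lambda_1=(1+o(1))\|F\|$, where $F$ is the weight matrix.
- **In fixed dimension, context is worth a polynomial factor** (Theorem 2). For $w<L$ and $N\ge 2L$, up to constants depending on $\ell$ and the weights,
$$\lambda_w\asymp H^{\,1-1/\lceil L/w\rceil},\qquad H=\min\Big\{(N/\delta)^{\frac1{\ell+1}},\ (N/\delta^2)^{\frac1{\ell+2}}\Big\}.$$
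- **The threshold is at logarithmic dimension** (Theorem 3). For fixed weights, $w<L$ and $N\ge2L$, the factor $\lambda_w$ is bounded exactly when $\log(N/\delta)=O(\ell)$.

The polynomial factor comes from the cusp of the Laplace density at the origin. A noise vector that lands near the cusp reveals a joint property of the whole window, which narrower messages can convey only at a much larger budget.

## 2 Context in Privacy-Preserving Mechanisms

Feyisetan et al. (2020) and Qu et al. (2021) add multivariate Laplace noise to each embedding separately. Mattern et al. (2022) discuss the limitations of word-level mechanisms, and Asghar et al. (2024) study this noise in high dimension. Context has been introduced through word senses (Arnold et al., 2023), collocations (Meisenbacher et al., 2024) and window averages (Harel et al., 2024). The closest work is Harel et al. (2025), which proves a privacy guarantee for noisy window averages and compares them with context-free mechanisms empirically. We know of no earlier upper or lower bound on the budget needed to simulate them.

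Comparing mechanisms by simulation goes back to Blackwell (1953) and Le Cam (1964). Kairouz et al. (2015) reduce a private mechanism to randomized response for one pair of inputs at a time, whereas our simulator must serve all texts at once. Distributed noise generation (e.g., Pagh and Stausholm, 2022) splits noise into shares, but protects only their aggregate. Here the server sees every message.

Several of our tools are borrowed. The first construction combines Gaussian scale mixtures (Andrews and Mallows, 1974) with the density of Huber (1964). Approximating a Gaussian release under pure privacy also appears in recent work on covariance estimation (arXiv:2612.20070). The second construction uses random Fourier features (Rahimi and Recht, 2007) inside an acceptance step. Our lower bounds adapt the van Trees argument (Gill and Levit, 1995), used for local privacy by Barnes et al. (2020). They also use the principle that separately privatized components reveal joint information only at the product of their budgets (Amorino and Gloter, 2025).

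## 3 Simulating Context-based Privacy Preservation

### 3.1 The $d_\chi$-Stencil Mechanism

An embedding table is a finite subset of $\mathbb R^\ell$, and a text is a sequence $x=(x_1,\dots,x_N)$ of its points. A mechanism $M$ is $\epsilon$-$d_\chi$-private if, for all texts $x,x'$ and events $A$,
$$\Pr[M(x)\in A]\le e^{\epsilon\sum_j\|x_j-x_j'\|}\Pr[M(x')\in A].$$

Fix positive raw weights on $L\ge2$ consecutive offsets that include $0$. This covers both odd and even windows. Normalizing the raw weights over the part of window $i$ that lies inside the text gives weights $f_{i,j}$ with $\sum_j f_{i,j}=1$. Write $F=(f_{i,j})$, and let $f_*$ be the least weight in a complete window.

Let $\mathrm{Lap}_\epsilon$ be the law on $\mathbb R^\ell$ with density proportional to $e^{-\epsilon\|z\|}$. The mechanism computes
$$y_i=\sum_j f_{i,j}x_j+\mathbf p_i,\qquad \mathbf p_i\sim\mathrm{Lap}_\epsilon\text{ independent},$$
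and *un-embeds* each $y_i$ to the table point nearest in Euclidean distance.

The contribution of token $j$ is $C_j=\sum_i f_{i,j}\le L$. Harel et al. (2025, Lemma 1) prove $C_j\le2$ for symmetric decaying weights and deduce $2\epsilon$-$d_\chi$-privacy. Since the rows of $F$ are probability vectors, Jensen's inequality shows that its spectral norm satisfies
$$1\le\|F\|\le\sqrt{\max\nolimits_j C_j}.\tag{1}$$

### 3.2 Local Sanitizers

A *$w$-local sanitizer* draws a public seed, independent of the text, and sends finitely many messages. Given the seed and the text, the messages are independent, and the law of each depends on at most $w$ consecutive tokens. Messages need not be tokens. The sanitizer has *budget* $\lambda\epsilon$ if, for every seed, the messages are jointly $\lambda\epsilon$-$d_\chi$-private. The case $w=1$ is *context-free*.

The sanitizer *simulates* $d_\chi$-Stencil if a randomized server, given the seed and messages, produces an output within total variation $\delta$ of the mechanism's output on every text. Let $\lambda_w$ be the infimum of those $\lambda$ for which every table admits a simulation with budget $\lambda\epsilon$. By rescaling the table, we may and do take $\epsilon=1$.

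Throughout, $0<\delta\le1/3$ and $1\le w<L$. We put
$$m=\lceil L/w\rceil\ge2,\qquad t=\sqrt{2\ln(2N/\delta)},\qquad \mathcal E(h)=\min\{Nh^{\ell+1},\sqrt{Nh^{\ell+2}}\}.$$
The quantity $H\ge1$ from the introduction satisfies
$$\mathcal E(1/H)=\delta,\qquad \mathcal E(Ch)\ge C\mathcal E(h)\quad\text{for }C\ge1.\tag{2}$$

We use four known facts. In them, $G$ denotes a standard Gaussian vector.

- **(F1)** The characteristic function of $\mathrm{Lap}_\Lambda$ is $(1+\|\xi\|^2/\Lambda^2)^{-(\ell+1)/2}$. Thus $\mathbf p\sim\mathrm{Lap}_1$ has the law of $\sqrt v\,G$, with $v\sim\chi^2_{\ell+1}$ independent of $G$. Also, $\mathbb E\|\mathbf p\|=\ell$.
- **(F2)** If $g$ is $K$-Lipschitz, then $g=g(G)$ satisfies $\operatorname{Var}g\le K^2$, $\ 0\le\ln\mathbb Ee^{g}-\mathbb Eg\le K^2/2$, and $\Pr[g\ge\mathbb Eg+Kr]\le e^{-r^2/2}$ for $r\ge0$ (Boucheron et al., 2013). In particular, $\sqrt{k-1}\le\mathbb E\|G\|\le\sqrt k$ in dimension $k$.
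- **(F3)** A real Lipschitz function on a subset of $\mathbb R^\ell$ extends to $\mathbb R^\ell$ with the same constant (McShane, 1934).
- **(F4)** For an absolute $c>0$, $\ \mathrm{TV}(P^{\otimes k},Q^{\otimes k})\ge c\min\{1,\sqrt k\,\mathrm{TV}(P,Q)\}$ (Kontorovich, 2025).

Both constructions below simulate the vectors $y_i$ for all real inputs. The server then un-embeds them.

### 3.3 The Completion Mechanism

Our first sanitizer adds nearly Gaussian noise to each token. The server mixes the noisy tokens and adds the missing covariance.

**Lemma 1.** *If $v_0>0$ and $\Pr[\chi^2_{\ell+1}<v_0]\le\delta/(2N)$, then $\lambda_1\le\|F\|(\sqrt\ell+t)/\sqrt{v_0}$. No seed is needed.*

*Proof.* Let $R=\sqrt\ell+t$ and $s=\sqrt{v_0}/\|F\|$. Token $j$ is sent as $z_j=x_j+s\zeta_j$, where the $\zeta_j$ are independent with density proportional to
$$\exp\big(-\tfrac12\|z\|^2+\tfrac12(\|z\|-R)_+^2\big).$$
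The exponent is $R$-Lipschitz, so the budget is $R/s$, as required.

Multiplied by $(2\pi)^{-\ell/2}$, this function dominates the standard Gaussian density. The total variation between $\zeta_j$ and $G$ is therefore at most the excess mass. By (F2), that mass is
$$\mathbb Ee^{(\|G\|-R)_+^2/2}-1\le\int_0^\infty re^{r^2/2}e^{-(t+r)^2/2}\,dr=\frac{e^{-t^2/2}}{t^2}\le\frac{\delta}{2N}.$$
At a total cost of $\delta/2$, we may treat all the $\zeta_j$ as Gaussian.

The server draws independent $v_1,\dots,v_N\sim\chi^2_{\ell+1}$. With probability at least $1-\delta/2$ they are all at least $v_0$, and then $\Sigma=\operatorname{diag}(v)-s^2FF^\top$ is positive semidefinite. In that case the server outputs $Fz$ plus centered Gaussian noise of covariance $\Sigma\otimes I_\ell$. Otherwise its output is arbitrary.

Given a successful draw of $v$, the output is Gaussian with mean $Fx$ and covariance $\operatorname{diag}(v)\otimes I_\ell$. By (F1), this is the conditional law of $y$ given $v$. ∎

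### 3.4 The Phase Mechanism

Our second sanitizer exactly reproduces a Laplace density whose cusp has been rounded off at a small scale $h$. In this subsection, constants depend only on $\ell$ and $L$.

Fix a smooth radial function $V$ with $0\le V(z)\le\|z\|$ everywhere and $V(z)=\|z\|$ for $\|z\|\ge1$. Put $V_h(z)=hV(z/h)$, and let $p_h=e^{-V_h}/Z_h$ be the corresponding probability density. The next lemma shows that a coarse version of this density can be split among $m$ senders, and that the remaining detail has a small Fourier representation.

**Lemma 2.** *There are constants $h_0\in(0,1)$, $\Lambda_0$ and $C_0$ with the following properties.*

*(a) $p_{h_0}$ is the density of a sum of $m$ independent $\mathrm{Lap}_{\Lambda_0}$ vectors and a further independent random vector $W$.*

*(b) Let $h=2^{-j}h_0$ for an integer $j\ge1$, and let $\Lambda=C_0h^{-(1-1/m)}$. There is a finite signed measure $\omega$ such that*
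$$\psi(z):=\frac{p_h(z)}{p_{h_0}(z)}-1=\int\cos\langle\xi,z\rangle\,d\omega(\xi),\qquad \Omega:=4^m\!\int\Big(1+\frac{\|\xi\|}{\Lambda}\Big)^m d|\omega|\le\frac12.$$

*Proof.* We begin with (b). For $g(z)=\int\cos\langle\xi,z\rangle\,d\omega$ with $\omega$ symmetric, define $\|g\|_*=\int(1+\|\xi\|/\Lambda)^m d|\omega|$. This norm is complete and dominates $\sup|g|$. It is also submultiplicative, because products of functions correspond to convolutions of measures and the weight is submultiplicative. Hence $\|e^g-1\|_*\le e^{\|g\|_*}-1$.

The function $\Gamma=V_2-V_1$ is smooth, even and compactly supported, so its Fourier transform decays faster than any power. Since $V_{2s}-V_s=s\Gamma(\cdot/s)$,
$$\|V_{2s}-V_s\|_*\le C(s+s^{1-m}\Lambda^{-m}).$$
Summing over $s=h,2h,\dots,h_0/2$ and using $m\ge2$ gives
$$\gamma:=\|V_{h_0}-V_h\|_*\le C(h_0+2C_0^{-m}).$$
In particular, $|\ln(Z_{h_0}/Z_h)|\le\gamma$. We have $\psi=e^g-1$ for $g=V_{h_0}-V_h+\ln(Z_{h_0}/Z_h)$, so $\Omega\le4^m(e^{2\gamma}-1)$. This is at most $1/2$ once $h_0$ is small and $C_0$ is large.

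For (a), keep this $h_0$ and let $k=m(\ell+1)$. Every derivative of $V_{h_0}$ of positive order is bounded. Hence $|\Delta^i p_{h_0}|\le Cp_{h_0}$ for $1\le i\le k$, where $\Delta$ is the Laplacian. For large $\Lambda_0$, the function $q=(1-\Delta/\Lambda_0^2)^kp_{h_0}$ is therefore nonnegative. It has integral $1$ and Fourier transform $(1+\|\xi\|^2/\Lambda_0^2)^k\widehat{p_{h_0}}(\xi)$. By (F1), a sample from $q$ plus $2m$ independent $\mathrm{Lap}_{\Lambda_0}$ vectors has density $p_{h_0}$. Let $W$ be the sample from $q$ plus $m$ of these vectors. ∎

To simulate position $i$, split its window into $m$ runs of at most $w$ consecutive tokens, some possibly empty. Let $\mu_k$ be the sum of $f_{i,j}x_j$ over run $k$, and let $\mu=\sum_k\mu_k=(Fx)_i$.

> **Algorithm 1: the phase mechanism at one position.**
>
> 1. *Seed.* Draw $\xi$ from the probability measure $\Omega^{-1}4^m(1+\|\xi\|/\Lambda)^m d|\omega|$. Let $\varsigma\in\{\pm1\}$ be the sign of $\omega$ at $\xi$, and let $\rho=1/(2+2\|\xi\|/\Lambda)$.
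> 2. *Messages.* Run $k$ sends two independent copies of $\mu_k+\mathrm{Lap}_{\Lambda_0}$. It also sends a phase $\theta_k\in[0,2\pi)$ with density $\frac1{2\pi}\big(1+\rho\cos(\theta-\langle\xi,\mu_k\rangle)\big)$.
> 3. *Candidates.* The server sums each set of $m$ vectors and adds a fresh copy of $W$ to each sum, obtaining $Y$ and $Y'$.
> 4. *Output.* It returns $Y$ with probability $\frac12+\Omega\varsigma\cos(\langle\xi,Y\rangle-\sum_k\theta_k)$, and $Y'$ otherwise.

**Lemma 3.** *$\lambda_w\le CH^{1-1/m}$, where $C$ depends only on $\ell$ and $L$.*

*Proof.* Run Algorithm 1 independently at every position. We check its privacy, its output law and its error.

The log-density of a phase is Lipschitz in $\mu_k$ with constant $\rho\|\xi\|/(1-\rho)\le\Lambda$. The three messages of a run therefore have a joint log-density that is $(2\Lambda_0+\Lambda)$-Lipschitz in $\mu_k$. Summing over runs and positions, the budget is at most $(2\Lambda_0+\Lambda)\max_jC_j\le Ch^{-(1-1/m)}$.

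By Lemma 2(a), $Y-\mu$ and $Y'-\mu$ are independent with density $p_{h_0}$. They are also independent of the seed and phases. Given $\xi$, we have $\mathbb Ee^{\mathrm i\theta_k}=(\rho/2)e^{\mathrm i\langle\xi,\mu_k\rangle}$. So the probability of returning $Y$, given $Y$ and $Y'$, is
$$\tfrac12+\Omega\,\mathbb E_\xi\big[\varsigma(\rho/2)^m\cos\langle\xi,Y-\mu\rangle\big]=\tfrac12+\psi(Y-\mu).$$
Its average is $1/2$, since $\int p_{h_0}\psi=0$. The output minus $\mu$ thus has density exactly
$$p_{h_0}\cdot(\tfrac12+\psi)+\tfrac12p_{h_0}=p_h.$$

Let $p$ be the density of $\mathrm{Lap}_1$. The functions $V_h(z)$ and $\|z\|$ differ only on the ball of radius $h$, and there by at most $h$. Hence
$$|p_h/p-1|\le Ch\,\mathbf 1_{\{\|z\|\le h\}}+Ch^{\ell+1}.$$
It follows that $\mathrm{TV}(p_h,p)\le Ch^{\ell+1}$ and $\mathrm{KL}(p_h\|p)\le\int(p_h/p-1)^2p\le Ch^{\ell+2}$. By subadditivity and Pinsker's inequality, the error over all $N$ positions is at most $C\mathcal E(h)$. By (2), this is at most $\delta$ for some $h=2^{-j}h_0\ge c/H$. ∎

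## 4 Distinguishing Experiments

We now show that each construction is optimal in its regime. Each lower bound exhibits a random text and a reconstruction task on which $d_\chi$-Stencil beats every sanitizer of smaller budget.

### 4.1 Test Tables

A *$\tau$-fine table* consists of a finite $\tau$-net of the ball of radius $1/\tau$ about $0$, together with finitely many points that we specify. Write $[z]$ for a table point nearest to the projection of $z$ onto that ball.

We always let $\tau\to0$ with the other parameters fixed. Un-embedding then moves each $y_i$ by $o(1)$ in probability. Since $y_i$ has a bounded density, un-embedding changes its membership in a fixed ball with probability $o(1)$.

### 4.2 Vector Reconstruction

**Theorem 1.** *If $t<\sqrt\ell$, then*
$$(1-2\delta)\frac{\ell}{(\sqrt{\ell+1}+t)^2}\,\|F\|\ \le\ \lambda_1\ \le\ \frac{\sqrt\ell+t}{\sqrt\ell-t}\,\|F\|.$$
*In particular, $\lambda_1=(1+o(1))\|F\|$ when $\delta\to0$ and $\log(N/\delta)=o(\ell)$.*

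*Proof.* By (F2), Lemma 1 applies with $v_0=(\sqrt\ell-t)^2$, which gives the upper bound. The lower bound has three steps: we extend the sanitizer to real inputs, show that a hidden vector can be estimated well, and bound how well it can be estimated.

Fix $\lambda>\lambda_1$ and a context-free simulation of budget $\lambda$ on a $\tau$-fine table.

*Step 1.* Given the seed, the messages that read token $j$ have a joint density $q_j(z\mid x_j)$ whose logarithm is $\lambda$-Lipschitz in $x_j$ on the table. Extend the logarithm by (F3), exponentiate, and normalize in $z$.

The resulting channel $\tilde q_j$ agrees with $q_j$ on the table, and its logarithm is $2\lambda$-Lipschitz. For almost every $x_j$, the score $\nabla_{x_j}\ln\tilde q_j$ is a random vector of norm at most $\lambda$ minus its own expectation. It therefore has mean zero and expected squared norm at most $\lambda^2$.

*Step 2.* Choose unit vectors $a,b\in\mathbb R^N$ with $Fb=\|F\|a$. Draw $\theta\in\mathbb R^\ell$ from a smooth, compactly supported density $\varrho$, and feed $b_j\theta$ to $\tilde q_j$. From the server's output tokens $\tilde y_i$, form $\hat\theta=\sum_ia_i\tilde y_i/\|F\|$.

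The messages are within total variation $o(1)$ of those for the text $([b_j\theta])_j$. On that text, the true mechanism would give
$$\hat\theta-\theta=\|F\|^{-1}\sum_ia_i\mathbf p_i+o(1)\quad\text{in probability}.$$
By (F1), the sum has the law of $(\sum_ia_i^2v_i)^{1/2}G$. The first factor is a $1$-Lipschitz function of independent standard Gaussians, with mean at most $\sqrt{\ell+1}$. By (F2), the sum has norm at most $(\sqrt{\ell+1}+t)(\sqrt\ell+t)$, except with probability $2e^{-t^2/2}\le\delta$. Setting $R=(\sqrt{\ell+1}+t)^2/\|F\|$, the simulation therefore satisfies
$$\Pr[\|\hat\theta-\theta\|<R]\ge1-2\delta-o(1).$$

*Step 3.* Let $J=\nabla_\theta\sum_j\ln\tilde q_j(z_j\mid b_j\theta)$. Given $\theta$ and the seed, its summands are independent and centered, so $\mathbb E\|J\|^2\le\sum_jb_j^2\lambda^2=\lambda^2$.

Let $\Pi$ be the projection onto the ball of radius $R$ about $0$. Its divergence is $\ell$ inside the ball and nonnegative outside. Integrate by parts in $\theta$, holding the seed, messages and server output fixed. This gives
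$$\ell\,\Pr[\|\hat\theta-\theta\|<R]\le\mathbb E\big[(\operatorname{div}\Pi)(\theta-\hat\theta)\big]\le R\Big(\mathbb E\|J\|+\int\|\nabla\varrho\|\Big).$$
Let $\tau\to0$, and then dilate $\varrho$ so that the last integral tends to $0$. We obtain $\lambda\ge(1-2\delta)\ell/R$. ∎

### 4.3 Parity Reconstruction

Our next experiment hides one sign in each of many windows and guesses it only when the output lands near the cusp. The following lemma converts a small advantage on those occasions into total variation.

**Lemma 4.** *Let $0<\beta\le1/2$, and consider two laws for $(S_g,B_g)_{g\le n}\in(\{\pm1\}\times\{0,1\})^n$.*

- *Under $P$, the pairs are i.i.d., $\Pr[B_g=1]=\nu>0$, and $\mathbb E[S_g\mid B_g=1]\ge2\beta$.*
- *Under $Q$, some auxiliary random variable determines all the $B_g$, and given that variable the $S_g$ are independent with means at most $\beta$.*

*Then $\mathrm{TV}(P,Q)\ge\min\{2/5,\ c\beta n\nu,\ c\beta\sqrt{n\nu}\}$ for an absolute $c>0$.*

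*Proof.* Let $D_k$ be the total variation between $k$ i.i.d. signs of mean $2\beta$ and $k$ i.i.d. signs of mean $\beta$. It is attained by an event of the form "the sum is at least $r_k$". Let $\alpha_k$ be the probability of that event under mean $\beta$.

Put $K=\sum_gB_g$ and $\Psi=\mathbf 1\{\sum_gB_gS_g\ge r_K\}-\alpha_K$, with $\Psi=0$ when $K=0$. The threshold event is increasing in the signs, so $\mathbb E_Q\Psi\le0$ and $\mathbb E_P\Psi\ge\mathbb E_PD_K$. Since $|\Psi|\le1$, we get $\mathrm{TV}(P,Q)\ge\frac12\mathbb E_PD_K$.

Hoeffding's inequality gives $D_k\ge1-2e^{-k\beta^2/8}\ge0.9$ when $\beta\sqrt k\ge5$. Together with (F4), this yields $D_k\ge\min\{0.9,c'\beta\sqrt k\}$ for all $k$. If $n\nu\ge40$, Chebyshev's inequality gives $K\ge n\nu/2$ with probability at least $0.9$. If $n\nu<40$, then $K\ge1$ with probability at least $1-e^{-n\nu}\ge n\nu/41$. The claim follows in both cases. ∎

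**Test texts.** Suppose $N\ge2L$, and mark off $n=\lfloor N/(2L)\rfloor\ge N/(4L)$ disjoint segments of length $2L$. The first $L$ positions of each segment form the complete window of one output position. Call positions $1,1+w,\dots,1+(m-1)w$ of the segment *active*, and let $f_1,\dots,f_m\ge f_*$ be their weights in that window. All other tokens are $0$.

The segments are filled independently and identically, each with a hidden sign $S_g$. Let $B_g$ indicate that the output token of the window in segment $g$ lies in a specified ball $A$.

No message of a $w$-local sanitizer reads two active tokens. Given the seed, the likelihood of the messages therefore factors over the active tokens. If the budget is $\lambda$, the logarithm of each factor is $\lambda$-Lipschitz in its token. In particular, the segments remain independent given the seed, the messages and the server's output. This triple is the auxiliary variable in Lemma 4.

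**Theorem 2.** *Fix $\ell$ and the raw weights. There are $c,C>0$ such that for all $1\le w<L$, $N\ge2L$ and $0<\delta\le1/3$,*
$$c\,H^{1-1/\lceil L/w\rceil}\le\lambda_w\le C\,H^{1-1/\lceil L/w\rceil}.$$

*Proof.* The upper bound is Lemma 3. For the lower bound, we compute the advantage of the true mechanism, bound the advantage of a simulation, and then choose the scale.

Fix a unit vector $u$ and a scale $0<h\le h_1:=2^{-m}/m^2$. In each segment, draw independent uniform bits $b_1,\dots,b_m$ and set the $k$-th active token to $b_khu/f_k$. Include these vectors in a $\tau$-fine table. Write $b=\sum_kb_k$ and $S=(-1)^{b+1}$. The noisy vector of the window is $y=hbu+\mathbf p$.

*Step 1.* Define the $1$-Lipschitz function $D(z)=\mathbb E[(-1)^b\|z-bu\|]$. Since $m\ge2$, we have $\mathbb E[(-1)^b(b-1)]=0$. Combined with $|b-1|=b-1+2\cdot\mathbf 1_{\{b=0\}}$, this gives $D(u)=2^{1-m}$.

Let $A=\{hz:\|z-u\|\le2^{-m}\}$. For $hz\in A$, we have $D(z)\ge2^{-m}$ and $\|z-bu\|\le m$. Using $|e^{-r}-1+r|\le r^2/2$ for $r\ge0$,
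$$\mathbb E\big[Se^{-h\|z-bu\|}\big]\ge hD(z)-h^2m^2/2\ge2^{-m-1}h.$$
Also, $e^{-1}\le\mathbb Ee^{-h\|z-bu\|}\le1$. Hence, with $\beta=2^{-m-2}h$,
$$\mathbb E[S\mid y\in A]\ge2\beta,\qquad\Pr[y\in A]\ge ch^\ell.$$

*Step 2.* Suppose there is a simulation with budget $\lambda=f_*\beta^{1/m}/h$. Given the seed, messages and server output, all the bits are independent, and each has log-odds at most $\lambda h/f_*$ in absolute value. Thus each $(-1)^{b_k}$ has conditional mean at most $\lambda h/f_*$ in absolute value. The conditional mean of $S$ is at most $(\lambda h/f_*)^m=\beta$.

*Step 3.* The true and simulated laws of $(S_g,B_g)_g$ are within $\delta$ of each other. Applying Lemma 4 and letting $\tau\to0$ gives
$$\delta\ge\min\{2/5,\ c\,\mathcal E(h)\}.\tag{3}$$
By (2), this is false for $h=C_1/H$ with $C_1$ a large constant. So whenever $C_1/H\le h_1$, some fine table admits no simulation at this budget, and
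$$\lambda_w\ge f_*\beta^{1/m}/h\ge cH^{1-1/m}.$$

It remains to treat $H<C_1/h_1$, where we only need $\lambda_w\ge c$. Here $N\le H^{\ell+2}$ is bounded. Consider the two constant texts over the table $\{0,40\ell u\}$. By (F1) and Markov's inequality, their true output laws are at distance at least $0.9$. Their simulated laws are then at distance at least $0.9-2\delta>0.2$. Privacy bounds the latter distance by $40\ell N\lambda$, so $\lambda\ge c$. ∎

**Remark 1.** As $\delta\to0$ we have $H\to\infty$. Thus no finite budget simulates $d_\chi$-Stencil exactly on all tables, even for $w=L-1$ and $N=2L$.

## 5 Parameter Study

### 5.1 Impact of the Dimension $\ell$

The constants in Theorem 2 depend on $\ell$, so that theorem does not locate the transition between the two regimes. We locate it by hiding the direction $u$ as well as the sign.

**Theorem 3.** *There are $c,C>0$, depending only on the raw weights, such that for all $\ell\ge1$, $1\le w<L$, $N\ge2L$ and $0<\delta\le1/3$,*
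$$\lambda_w\le CH^2,\qquad\text{and}\qquad\lambda_w\ge c\sqrt H\ \text{ whenever }H\ge C.$$
*Consequently, for fixed raw weights, $\lambda_w=O(1)$ if and only if $\log(N/\delta)=O(\ell)$.*

*Proof.* The last statement follows from the two bounds, because $(N/\delta)^{1/(\ell+2)}\le H\le(N/\delta)^{1/(\ell+1)}$.

For the upper bound, put $k=\ell+1$. Chernoff's bound gives $\Pr[\chi_k^2<rk]\le(er)^{k/2}$ for $0<r\le1$. So Lemma 1 applies with $v_0=(k/e)(\delta/(2N))^{2/k}$. Using $\|F\|\le\sqrt L$ and $(N/\delta)^{1/k}\le H^{3/2}$,
$$\lambda_w\le\lambda_1\le\sqrt{eL}\,(1+t/\sqrt k)(2N/\delta)^{1/k}\le C(1+\sqrt{\ln H})H^{3/2}\le C'H^2.$$

For the lower bound, Theorem 2 covers $\ell=1$, so assume $\ell\ge2$. Let $0<h\le1/16$. In each segment, draw a uniform sign $S$ and an independent standard Gaussian $G$. Set the first two active tokens to $[2hG/f_1]$ and $[-2hSG/f_2]$, and the others to $0$. As $\tau\to0$, the noisy vector of the window becomes $y=\mathbf p$ if $S=1$, and $y=\mathbf p+4hG$ if $S=-1$. Let $A$ be the ball of radius $2h\ell$ about $0$.

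*Step 1.* For $z\in A$, the variance bound in (F2) gives
$$(\mathbb E\|z-4hG\|)^2\ge\|z\|^2+16h^2(\ell-1)\ge(\|z\|+h)^2.$$
The exponential bound in (F2) then gives
$$\mathbb Ee^{-\|z-4hG\|}\le e^{-\|z\|-h+8h^2}\le e^{-\|z\|-h/2}.$$
Hence $\mathbb E[S\mid y\in A]\ge\tanh(h/4)\ge h/5$. By scaling and Markov's inequality,
$$\Pr[y\in A]\ge\tfrac12h^\ell\Pr[\|\mathbf p\|\le2\ell]\ge h^\ell/4.$$

*Step 2.* Suppose there is a simulation with budget $\lambda=f_*/\sqrt{50h}$, and fix its seed and messages. By (F3), the log-likelihood contributed by the segment is within $2\lambda\tau$ of $g_1(G)+g_2(SG)$, where $g_1$ and $g_2$ are $(2h\lambda/f_*)$-Lipschitz.

For either value of $S$, this sum is $(4h\lambda/f_*)$-Lipschitz in $G$, and its mean does not depend on $S$. Integrating out $G$ with (F2), the posterior log-odds of $S$ are at most $8h^2\lambda^2/f_*^2+4\lambda\tau$. The posterior mean of $S$ is at most half of this bound, namely $0.08h+2\lambda\tau$. For small $\tau$, that is at most $h/10$.

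*Step 3.* Lemma 4 with $\beta=h/10$ gives (3), now with a constant that depends only on $L$. By (2), this is false for $h=C_1/H$ with a suitable $C_1=C_1(L)$. That scale is admissible once $H\ge16C_1$, and then $\lambda_w\ge f_*\sqrt{H/(50C_1)}$. ∎

### 5.2 Impact of the Window Size $L$

In fixed dimension, the exponent depends on the window only through $\lceil L/w\rceil$, the number of runs needed to cover it. For scalar embeddings and constant error, a context-free simulation of a two-token window costs $\Theta(\epsilon N^{1/6})$. A three-token window costs $\Theta(\epsilon N^{2/9})$, which drops to $\Theta(\epsilon N^{1/6})$ if messages may read pairs of tokens.

In the asymptotic regime of Theorem 1, the window matters only through $\|F\|$. By (1), the context-free budget is then at most $(1+o(1))\epsilon\sqrt{\max_jC_j}$, while the privacy proof of Harel et al. (2025) gives $\epsilon\max_jC_j$ for the mechanism itself. The former can be smaller because the simulation is approximate.

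As a finite example, take nine Gaussian weights with $\sigma=0.75$, and let $\ell=300$, $N=1000$ and $\delta=10^{-3}$. Direct computation gives $\max_jC_j<1.06$, and Theorem 1 yields a context-free budget below $1.96\epsilon$. This is under the stated guarantee of $2\epsilon$, though above the $1.06\epsilon$ that the same privacy proof gives for these weights.

## 6 Conclusion

We determined the privacy budget needed to reproduce $d_\chi$-Stencil with less context. For fixed weights and dimension, it is $\Theta(\epsilon H^{1-1/\lceil L/w\rceil})$, so context has a provable value that grows with the length of the text. When the error vanishes and the dimension dominates $\log(N/\delta)$, a context-free budget of $(1+o(1))\|F\|\epsilon$ is necessary and sufficient.

These results compare formal budgets in the worst case over tables. A particular vocabulary may be cheaper to simulate. Our sanitizers also send vectors, so the results do not contradict experiments that compare token-valued mechanisms by their reconstruction rates. Two questions remain open: the optimal exponent without a public seed, and the dependence on $\ell$ of the constants in Theorem 2.

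## References

- C. Amorino and A. Gloter. 2025. Minimax rate for multivariate data under componentwise local differential privacy constraints. *Annals of Statistics*.
- D. Andrews and C. Mallows. 1974. Scale mixtures of normal distributions. *JRSS B*.
- S. Arnold, D. Yesilbas, and S. Weinzierl. 2023. Driving context into text-to-text privatization. arXiv:2306.01457.
- H. Asghar et al. 2024. $d_X$-privacy for text and the curse of dimensionality. arXiv:2411.13784.
- L. Barnes, W.-N. Chen, and A. Özgür. 2020. Fisher information under local differential privacy. *IEEE JSAIT*.
- D. Blackwell. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. 2013. Broadening the scope of differential privacy using metrics. *PETS*.
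- O. Feyisetan, B. Balle, T. Drake, and T. Diethe. 2020. Privacy- and utility-preserving textual analysis via calibrated multivariate perturbations. *WSDM*.
- R. Gill and B. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- R. Harel, Y. Elboher, and Y. Pinter. 2024. Protecting privacy in classifiers by token manipulation. arXiv:2407.01334.
- R. Harel, N. Gilboa, and Y. Pinter. 2025. Token-level privacy in large language models. arXiv:2503.03652.
- P. Huber. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics*.
- P. Kairouz, S. Oh, and P. Viswanath. 2015. The composition theorem for differential privacy. *ICML*.
- A. Kontorovich. 2025. On the tensorization of the variational distance. *Electronic Communications in Probability*.
- L. Le Cam. 1964. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*.
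- J. Mattern, B. Weggenmann, and F. Kerschbaum. 2022. The limits of word level differential privacy. arXiv:2205.02130.
- E. McShane. 1934. Extension of range of functions. *Bulletin of the AMS*.
- S. Meisenbacher, M. Chevli, and F. Matthes. 2024. A collocation-based method for addressing challenges in word-level metric differential privacy. arXiv:2407.00638.
- R. Pagh and N. Stausholm. 2022. Infinitely divisible noise in the low privacy regime. *ALT*.
- C. Qu, W. Kong, L. Yang, M. Zhang, M. Bendersky, and M. Najork. 2021. Natural language understanding with privacy-preserving BERT. *CIKM*.
- A. Rahimi and B. Recht. 2007. Random features for large-scale kernel machines. *NIPS*.
- *Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism.* 2026. arXiv:2612.20070.
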